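# Sharp graphon approximation of the noise index of linearized SIS epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noise index of a linearized SIS epidemic on a graph with $N$ nodes, sampled with equispaced latent variables from a piecewise Lipschitz graphon. The normalized infection strength stays in a compact subset of $(0,\infty)$. For dense graphs and graphons of finite rank, Vizuete, Frasca and Garin approximated this index with error $O((\log N)^{1/4}N^{-1/2})$. We give a corrected formula, valid for any rank, whose error is $O(N^{-2}\epsilon^{-2})$ in probability when the stability margin $\epsilon$ exceeds a large multiple of $1/N$. We then extend the approximation to degrees of order $d$, for all $\log N\le d\le N$, down to a suitably corrected margin of order $(Nd)^{-1/2}$. For nonzero graphons bounded away from one, we prove that no deterministic approximation has an error of smaller order and that the order of the required margin cannot be reduced. Closed-form examples illustrate the results.

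## I. Introduction

The contact network of a large population is rarely known edge by edge. A graphon [2] describes such a network statistically, and one would like to know how accurately this description determines the behavior of an epidemic.

Vizuete, Frasca and Garin [1] posed this question for the noise index, which is the stationary mean-square response of the linearized SIS model to white noise. They considered dense graphs sampled from a piecewise Lipschitz graphon of finite rank. Their Theorem 1 approximates the index through the graphon eigenvalues, with error $O((\log N)^{1/4}N^{-1/2})$ at a fixed stability margin. It requires a margin of order at least $(\log N/N)^{1/2}$. We know of no later improvement. At a fixed margin, however, the network changes the index only by $O(1/N)$, so a much smaller error is needed to detect its effect.

The closest related results come from random matrix theory. Zhu and Zhu [4] prove central limit theorems for traces of fixed powers of the adjacency matrix, centered at their expectations, for any rank and across sparsity regimes. Chakrabarty, Chakraborty and Hazra [5] find the fluctuations of simple outlying eigenvalues for positive semidefinite kernels of finite rank and degrees above $(\log N)^\xi$, $\xi>8$. Their explicit centering reaches the scale of the fluctuations for degrees of order at least $N^{1/3}$. Simple eigenvalues of dense models with infinite rank and random latent variables are treated in [6], [7]. The noise index involves all powers of the adjacency matrix and has a pole at the epidemic threshold, so these results do not supply the approximation we seek.

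The aim of this paper is to determine the best possible order of approximation. For piecewise Lipschitz graphons of any rank, equispaced latent variables, and normalized infection strength in a compact subset of $(0,\infty)$, we prove the following.

1. On dense graphs, a corrected index has error $O(N^{-2}\epsilon^{-2})$ in probability, with explicit constants, for margins $\epsilon$ down to order $1/N$ (Theorem 1). For finite rank and fixed margin, this also identifies the $1/N$ term of the error in [1] (Corollary 1).
2. For degrees of order $d\in[\log N,N]$, an index with tree corrections has error $O\big((Nd)^{-1/2}(d^{-1}+N^{-1}\hat\epsilon^{-2})\big)$ in probability. Here $\hat\epsilon$ is a corrected margin, allowed down to order $(Nd)^{-1/2}$ (Theorem 2).
3. If the graphon is nonzero and bounded away from one, these errors and margins have optimal order (Theorem 3).

Several ideas are borrowed. Counting walks of the centered adjacency matrix, and expanding in its powers, follow [8], [9], [5]. Testing the noise only against the signal, in order to improve on Weyl's inequality, appears in [10]. The picture of a tree term plus a $1/N$ cycle correction is known in statistical physics [11]. The lower bound uses a change of measure in the spirit of [12].

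We first develop the graphon estimates (Section II) and apply them to stability and noise sensitivity (Section III). We then give examples (Section IV) and discuss what remains open (Section V).

## II. Graphons

### A. Operators and Norms

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its degree function is $d_W(x)=\int W(x,y)\,dy$, and $T_W$ is the integral operator with kernel $W$ on the real space $L^2[0,1]$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, which equals the $L^2$ norm of the kernel. We often use
$$\|XY\|_{\rm HS}\le\|X\|\,\|Y\|_{\rm HS},\qquad |\operatorname{tr}XY|\le\|X\|_{\rm HS}\|Y\|_{\rm HS}.$$
For compact self-adjoint $X$, let $\lambda_1(X)=\sup_{\|\varphi\|=1}\langle\varphi,X\varphi\rangle\ge0$. Define
$$g(x)=\frac{x^3}{1-x},\qquad h(x)=g(x)-x^3=\frac{x^4}{1-x}.$$
If $X$ is also Hilbert–Schmidt and $\lambda_1(X)<1$, then $g(X)$ and $h(X)$ are trace class.

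Let $B_i=[(i-1)/N,i/N)$. A *step function* is a function that is constant on each $B_i$. We identify an $N\times N$ matrix $X$ with the operator whose kernel is $NX_{ij}$ on $B_i\times B_j$. This preserves products, traces, nonzero eigenvalues and both norms.

### B. Sampling and Approximation

**Definition 1 (Sampled graph).** Let $w_{ij}=W(i/N,j/N)$ for $i\ne j$, and $w_{ii}=0$. A graph $G$ on $N$ nodes is *sampled from $W$ with density $\rho\in(0,1]$* if its edges are independent and $ij$ is present with probability $\rho w_{ij}$. Its adjacency matrix is $A=[a_{ij}]$, and we put $d=\rho N$.

The model of [1], [3] is the case $\rho=1$.

**Definition 2 (Piecewise Lipschitz graphon [3]).** A graphon is *piecewise Lipschitz* if $[0,1)$ splits into $K+1$ intervals $[a,b)$ such that $|W(x,y)-W(x',y')|\le L(|x-x'|+|y-y'|)$ within each product of two of them.

Let $W_N$ equal $w_{ij}$ on $B_i\times B_j$. Our upper bounds use the regularity of $W$ only through a number $\kappa$ such that
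$$\|W-W_N\|_{L^1}\le\kappa/N. \tag{1}$$

**Lemma 1.** *A piecewise Lipschitz graphon satisfies (1) for every $N$, with $\kappa=L+2K+3$.*

*Proof.* Call $i$ bad if $((i-1)/N,i/N]$ contains the right endpoint of one of the $K+1$ intervals. The cells $B_i\times B_j$ that are diagonal or have a bad index have total area at most $(2K+3)/N$. On every other cell, the average of $|W-w_{ij}|$ is at most $L/N$. ∎

The next lemma takes the place of the Wielandt–Hoffman inequality used in [1].

**Lemma 2.** *Let $(X_s)_{s\in[0,1]}$ be a path of self-adjoint operators, continuously differentiable in Hilbert–Schmidt norm. Suppose that operators $Y_s$ satisfy $\int_0^1\|Y_s\|_{\rm HS}\,ds\le\theta$ and*
$$\mu^2\langle\varphi,\dot X_s\varphi\rangle=\langle\varphi,Y_s\varphi\rangle\quad\text{whenever }X_s\varphi=\mu\varphi .$$
*(The last condition always holds for $Y_s=X_s\dot X_sX_s$.) Then:*

*(a) $|\lambda_1(X_s)^3-\lambda_1(X_0)^3|\le3\theta$ for all $s$.*

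*(b) If $\lambda_1(X_s)\le1-\eta$ and $\|X_s\|_{\rm HS}\le b$ for all $s$, where $0<\eta\le1$, then $|\operatorname{tr}h(X_1)-\operatorname{tr}h(X_0)|\le4b\theta/\eta^2$.*

*Proof.* (a) The function $\mu(s)=\lambda_1(X_s)$ is Lipschitz. Let $s\in(0,1)$ be a point of differentiability. If $\mu(s)=0$, then $(\mu^3)'(s)=0$. Otherwise take a unit eigenvector $\varphi$ for $\mu(s)$. The function $s'\mapsto\mu(s')-\langle\varphi,X_{s'}\varphi\rangle$ is nonnegative and vanishes at $s$, so $\mu'(s)=\langle\varphi,\dot X_s\varphi\rangle$. Thus $|(\mu^3)'|\le3\|Y_s\|_{\rm HS}$ almost everywhere, and we integrate.

(b) The path $h(X_s)=X_s^4(I-X_s)^{-1}$ is continuously differentiable in trace norm. In an orthonormal eigenbasis $(\varphi_i)$ of $X_s$, with eigenvalues $\mu_i$,
$$\frac{d}{ds}\operatorname{tr}h(X_s)=\operatorname{tr}h'(X_s)\dot X_s=\sum_i\frac{4-3\mu_i}{(1-\mu_i)^2}\,\mu_i\langle\varphi_i,Y_s\varphi_i\rangle .$$
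The fraction equals $3(1-\mu_i)^{-1}+(1-\mu_i)^{-2}$, which lies in $(0,4/\eta^2]$. Apply the Cauchy–Schwarz inequality and integrate. ∎

### C. Tree Expansion

This subsection is not needed for Theorem 1. Let $\tau>0$, which will be the infection strength. Fix $\bar\tau\ge1$ and $\kappa$, and assume:

**(H)** $W$ satisfies (1), $\tau\le\bar\tau$, $\log N\le d\le N$, and $N\ge N_0$.

The constants $N_0$, $C$ and those implicit in $O(\cdot)$ depend only on $\bar\tau$, $\kappa$ and, when it appears, the failure probability $\nu$. Put
$$P=\tau T_{W_N},\qquad E=\frac\tau d(A-\mathbb EA),\qquad \omega=\frac1{\sqrt{Nd}},\qquad \ell=\Big\lceil\frac{6\log N}{\log d}\Big\rceil .$$
Then $P+E=\tau A/d$ and $1/N\le\omega\le1/d$. Also $\ell/d\to0$ as $N\to\infty$, uniformly in $d$.

A *walk* of length $k$ is a sequence $(i_0,\dots,i_k)$ whose consecutive terms differ. Its *shape* $\pi=(\pi_0,\dots,\pi_k)$ is its class under relabeling of the vertices. A shape traces a connected simple graph $F_\pi$ with $v(\pi)$ vertices and $e(\pi)$ edges. Let $\mathcal T_k$ be the set of shapes of length $k$ for which $F_\pi$ is a tree and every edge is traversed at least twice. Define the operator $M_k$ by
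$$\langle f_1,M_kf_2\rangle=\tau^k\sum_{\pi\in\mathcal T_k}d^{\,e(\pi)-k}\int_{[0,1]^{v(\pi)}} f_1(x_{\pi_0})f_2(x_{\pi_k})\prod_{ab\in F_\pi}W(x_a,x_b)\,dx . \tag{2}$$
Reversing the walks shows that $M_k$ is self-adjoint.

Let $m_k$ be the right side of (2) with $f_1=f_2=1$ and the sum restricted to closed shapes ($\pi_k=\pi_0$). For example, $M_1=0$ and $M_2$ is multiplication by $\tau^2d_W/d$. Also $m_2=\tau^2\|W\|_{L^1}/d$, and $m_k=0$ for odd $k$.

**Lemma 3.** *Assume (H). There is $C_0=C_0(\bar\tau,\kappa)$ such that the following hold with $\alpha_k=(C_0k/d)^{k/2}$ for $1\le k\le\ell$. Here $\Gamma$ is any deterministic matrix with $|\Gamma_{ij}|\le1/N$, and $f_1,f_2$ are deterministic step functions bounded by 1.*

*(a) The norms of $M_k$ on $L^2$ and on $L^\infty$ are at most $\alpha_k$, and so are $m_k$ and $|\mathbb E\operatorname{tr}E^k\Gamma|$.*

*(b) $|\mathbb E\langle f_1,(E^k-M_k)f_2\rangle|\le\rho\alpha_k$ and $|\mathbb E\operatorname{tr}E^k-Nm_k|\le d\alpha_k$.*

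*(c) $\operatorname{Var}\operatorname{tr}E^k\Gamma\le\alpha_k^2/N$ and $\operatorname{Var}\operatorname{tr}E^k\le N\alpha_k^2/d$.*

*Proof.* There are at most $\binom nv n^{n-v}$ partitions of $n$ positions into $v$ classes: choose the first element of each class, then assign the others. Hence, for $n\le d$ and real $v_0$,
$$\sum_{\text{partitions with }v\le v_0}d^{\,v}\le2^nn^{n-v_0}d^{\,v_0}. \tag{3}$$
We use this for $n\le2\ell+2\le d$. Factors at most exponential in $k$ will be absorbed into $C_0$.

Let $p=\rho w_{ij}$ and $\xi_{ij}=a_{ij}-p$. Then $\mathbb E\xi_{ij}=0$. For $m\ge2$ we have $|\mathbb E\xi_{ij}^m|\le\rho$ and $|\mathbb E\xi_{ij}^m-p|\le2m\rho^2$. Moreover,
$$\operatorname{tr}E^k\Gamma=(\tau/d)^k\sum_{\text{walks}}\xi_{i_0i_1}\cdots\xi_{i_{k-1}i_k}\Gamma_{i_ki_0}.$$

(a) A shape contributes to the mean only if it uses each edge at least twice, so that $v-1\le e\le k/2$. Its contribution is at most
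$$(\tau/d)^kN^{v-1}\rho^e\le(\tau/d)^kd^{\,v-1}=:c_\pi$$
in absolute value. By (3) with $n=k+1$ and $v_0=k/2+1$,
$$\sum_\pi c_\pi\le2\big(4\tau^2(k+1)/d\big)^{k/2}.$$
Each integral in (2) represents either multiplication by a function with values in $[0,1]$ or an operator with kernel in $[0,1]$. Its coefficient is $c_\pi$. This proves (a).

(b) Take $\Gamma_{ji}=f_1|_{B_i}\,f_2|_{B_j}/N$, so that $\operatorname{tr}E^k\Gamma=\langle f_1,E^kf_2\rangle$. A shape that is not a tree has $e\ge v$ and contributes at most $\rho c_\pi$. For a shape in $\mathcal T_k$ we make three replacements:

- Replacing each moment by the corresponding $p$ costs at most $2k\rho\,c_\pi$.
- Allowing non-injective labelings costs at most $k^2c_\pi/N$.
- Replacing $W_N$ by $W$, one edge at a time, costs at most $k\kappa\,c_\pi/N$.

The result is the term of $\pi$ in (2). Since $1/N\le\rho$, the first bound follows. The same argument with $f_1=f_2=1$, restricted to closed shapes, compares $N^{-1}\mathbb E\operatorname{tr}E^k$ with $m_k$.

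(c) Expand the variance over pairs of walks, and let $v,e$ refer to their union. The covariance vanishes unless the walks share an edge and together use each edge at least twice. In that case the union is connected, $v-1\le e\le k$, and the covariance is at most $2\rho^e$ in absolute value. The shape of the pair therefore contributes at most $2(\tau/d)^{2k}d^{\,v-1}/N$. The first bound follows from (3) with $n=2k+2$ and $v_0=k+1$.

For $\operatorname{tr}E^k$ both walks are closed, and each shape contributes at most $2(\tau/d)^{2k}Nd^{\,v-1}$. If $v=k+1$, the union would be a tree with each edge used exactly twice. But two closed walks on a tree use a shared edge at least four times. So (3) applies with $v_0=k$, which gives the second bound. ∎

For large $N$ we have $C_0\ell/d\le1/4$, so $\alpha_k\le(C_0k/d)^{j/2}2^{j-k}$ for $j\le k\le\ell$. Therefore
$$\sum_{k=j}^\ell(k+1)\alpha_k\le Cd^{-j/2}\qquad(1\le j\le6). \tag{4}$$
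Define the deterministic operators
$$\hat S=I+\sum_{k=2}^\ell M_k,\qquad \hat Q=\tau\,\hat S^{1/2}\,T_W\,\hat S^{1/2}.$$
By (4), $\hat S-I$ has norm at most $C/d$ on $L^2$ and on $L^\infty$. In particular, the square root exists.

**Lemma 4.** *Fix $\nu\in(0,1)$ and assume (H). With probability at least $1-\nu$, we have $\|E\|\le C/\sqrt d$, and $S=(I-E)^{-1}$ satisfies*
$$\|PEP\|_{\rm HS}+\|P(S-\hat S)P\|_{\rm HS}\le C\omega, \tag{5}$$
$$|\operatorname{tr}EP^2|+|\operatorname{tr}S^2P|\le C/d, \tag{6}$$
$$\Big|\operatorname{tr}(S-I)+\operatorname{tr}P^2-N\sum_{k=2}^\ell m_k\Big|\le CN\omega/d . \tag{7}$$

*Proof.* We use [13, Theorem 5.2]: if the edges are independent with probabilities at most $d/N$, and $d\ge\log N$, then $\|A-\mathbb EA\|\le C\sqrt d$ with probability at least $1-1/N$, for an absolute constant $C$.

On this event $2\|E\|\le d^{-1/3}\le1/2$ for large $N$, so
$$\sum_{k>\ell}(k+1)\|E\|^k\le d^{-\ell/3}\le N^{-2}.$$
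The tails of $S=\sum E^k$ and $S^2=\sum(k+1)E^k$ beyond $k=\ell$ are $N\times N$ matrices, so their trace norms are at most $1/N$. This is within the bounds (5)–(7). By Markov's inequality, it now suffices to prove these bounds in root mean square for the truncated series.

For (5), the kernel of $PXP$ at $(x,y)$ is $\tau^2\langle W_N(x,\cdot),XW_N(\cdot,y)\rangle$. Lemma 3, together with $\mathbb EE=M_1=0$, gives
$$\big(\mathbb E\|P(E^k-M_k)P\|_{\rm HS}^2\big)^{1/2}\le\tau^2\alpha_k\big(N^{-1/2}+\rho\,\mathbf 1_{k\ge2}\big).$$
By (4), the sum over $1\le k\le\ell$ is at most $C(\omega+1/N)$.

For (6), the matrices $P/\tau$ and $P^2/\tau^2$ are admissible choices of $\Gamma$, and $\operatorname{tr}P=0$. The terms with $k=1$ are centered and have standard deviation $O(\omega)$. Those with $k\ge2$ sum to $O(1/d)$ by Lemma 3 and (4).

For (7), note that $\operatorname{tr}E=0$ and $\mathbb E\operatorname{tr}E^3=m_3=0$. Moreover,
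$$\mathbb E\operatorname{tr}E^2=\frac{\tau^2}{d^2}\sum_{i,j}(\rho w_{ij}-\rho^2w_{ij}^2)=Nm_2-\operatorname{tr}P^2+O(1/d).$$
The errors in the means for $k\ge4$ sum to at most $d\sum_{k=4}^\ell\alpha_k=O(1/d)$. The standard deviations sum to at most $\sqrt{N/d}\,\sum_{k=2}^\ell\alpha_k=O(N\omega/d)$. Since $N\omega\ge1$, (7) follows. ∎

## III. SIS Epidemics

Let $\beta>0$ be the infection rate and $\delta>0$ the recovery rate. As in [1], we linearize the SIS model at the disease-free state and add white noise $n$ of intensity $\sigma^2I$, with $\sigma>0$:
$$\dot x=(\beta A-\delta I)x+n .$$
The normalized infection strength is $\tau=\beta d/\delta$. We call the epidemic *stable* if $\tau\lambda_1(A)<d$.

The noise index is $J_G=\lim_{t\to\infty}N^{-1}\mathbb E\|x(t)\|_2^2$, with the expectation taken over the noise. It is infinite if the epidemic is not stable. Otherwise, by [1, Proposition 2],
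$$J_G=\frac{J_0}{N}\sum_{i=1}^N\frac1{1-\tau\lambda_i(A)/d},\qquad J_0=\frac{\sigma^2}{2\delta}. \tag{8}$$

### A. Stability

Define the *margin* and the *corrected margin* by
$$\epsilon=1-\tau\lambda_1(T_W),\qquad\hat\epsilon=1-\lambda_1(\hat Q).$$
Under (H) we have $|\epsilon-\hat\epsilon|\le C/d$.

**Proposition 1 (Stability).** *Assume (H), and let $Q=S^{1/2}PS^{1/2}$. There is a constant $C$ such that, on the event of Lemma 4:*

*(a) If $\hat\epsilon\le-C\omega$, the epidemic is not stable.*

*(b) If $\hat\epsilon\ge C\omega$, the epidemic is stable, $\lambda_1(Q)\le1-\hat\epsilon/6$, and*
$$|\operatorname{tr}g(Q)-\operatorname{tr}g(\hat Q)|\le C\omega/\hat\epsilon^2 .$$

*Proof.* The factorization
$$I-\tau A/d=S^{-1/2}(I-Q)S^{-1/2} \tag{9}$$
shows that stability is equivalent to $\lambda_1(Q)<1$. We join $\hat Q$ to $Q$ by two paths. On both, $\|X_s\|_{\rm HS}\le C$.

*First path.* Let $D=P-\tau T_W$, $P_s=\tau T_W+sD$ and $X_s=\hat S^{1/2}P_s\hat S^{1/2}$. Take
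$$Y_s=X_s\dot X_sX_s=\hat S^{1/2}\,(P_s\hat S)\,D\,(\hat SP_s)\,\hat S^{1/2}.$$
Since $\hat S$ is bounded on $L^\infty$, the operator $\hat SP_s$ and its adjoint $P_s\hat S$ have kernels bounded by $C$. The kernel of $D$ has $L^1$ norm at most $\tau\kappa/N$. Hence $\|Y_s\|_{\rm HS}\le C/N$. The kernel of $\hat SP_s\hat SP_s\hat S$ is also bounded by $C$, so
$$\Big|\frac d{ds}\operatorname{tr}X_s^3\Big|=3\,|\operatorname{tr}D\hat SP_s\hat SP_s\hat S|\le C/N .$$

*Second path.* Let $H=S-\hat S$, $R_s=(\hat S+sH)^{1/2}$ and $X_s=R_sPR_s$. Since $\|\hat S+sH-I\|\le1/2$, the operator $R_s$ is invertible and smooth in $s$, and $H=\dot R_sR_s+R_s\dot R_s$.

Suppose $X_s\varphi=\mu\varphi$, and put $\zeta=R_s^{-1}\varphi$. Then $PR_s\varphi=\mu\zeta$, and
$$\langle\varphi,\dot X_s\varphi\rangle=2\mu\langle\dot R_sR_s\zeta,\zeta\rangle=\mu\langle\zeta,H\zeta\rangle .$$
It follows that $\mu\langle\varphi,\dot X_s\varphi\rangle=\langle\varphi,R_sPHPR_s\varphi\rangle$. So Lemma 2 applies with $Y_s=(R_sPHPR_s)X_s$. Summing over an eigenbasis also gives $\frac d{ds}\operatorname{tr}X_s^3=3\operatorname{tr}Y_s$. By (5), both $\|Y_s\|_{\rm HS}$ and $|\operatorname{tr}Y_s|$ are at most $C\omega$.

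*Combining the paths.* Lemma 2(a) gives $|\lambda_1(X_s)^3-(1-\hat\epsilon)^3|\le C'\omega$ along both paths, for a constant $C'$. If $\hat\epsilon\le-2C'\omega$, then $\lambda_1(Q)>1$, which proves (a).

If $\hat\epsilon\ge2C'\omega$, then $\lambda_1(X_s)^3\le1-\hat\epsilon/2$, so $\lambda_1(X_s)\le1-\hat\epsilon/6$ throughout. By Lemma 2(b), $\operatorname{tr}h(X_s)$ changes by $O(\omega/\hat\epsilon^2)$. The trace of the cube changes by $O(\omega)$. Since $g(x)=x^3+h(x)$, this proves (b). ∎

### B. The Noise Index of Dense Networks

Let $\rho=1$. Since $\operatorname{tr}A=0$, formula (8) can be written as
$$N\Big(\frac{J_G}{J_0}-1\Big)=\tau^2\operatorname{tr}(A/N)^2+\tau^3\operatorname{tr}(A/N)^3+\operatorname{tr}h(\tau A/N). \tag{10}$$
The quadratic trace counts edges, so its limit is $\|W\|_{L^1}$ rather than $\sum_i\lambda_i(T_W)^2$. For $\epsilon>0$ we therefore define
$$J^*_{W,N}=J_0\Big[1+\frac1N\Big(\tau^2\|W\|_{L^1}+\sum_i\frac{\tau^3\lambda_i(T_W)^3}{1-\tau\lambda_i(T_W)}\Big)\Big].$$
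The sum runs over all nonzero eigenvalues and converges absolutely for every graphon.

**Theorem 1 (Dense networks).** *Let $W$ be a graphon of any rank satisfying (1), and let $\rho=1$. Let $\nu\in(0,1)$ satisfy $\log(5/\nu)\le N/5$, and put*
$$\psi=\frac{\kappa+11+\sqrt{\log(5/\nu)}}N,\qquad\lambda_+=\big(\lambda_1(T_W)^3+3\psi\big)^{1/3}.$$
*If $\tau\lambda_+<1$, then with probability at least $1-\nu$ the epidemic is stable and*
$$|J_G-J^*_{W,N}|\le\frac{J_0\,\psi}N\Big(\tau^2+3\tau^3+\frac{4\tau^4}{(1-\tau\lambda_+)^2}\Big).$$

*Proof.* Put $t=\sqrt{\log(5/\nu)}$, $U=T_{W_N}$ and $Z=A/N-U$. We use McDiarmid's inequality [14]: a function of independent variables with bounded differences $c_i$ exceeds its mean by more than $y$ with probability at most $\exp(-2y^2/\sum c_i^2)$. In particular, if each edge changes a function by at most $c/N^2$, then a one-sided deviation larger than $ct/(2N)$ has probability at most $e^{-t^2}$. We need three estimates.

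First, for a unit vector $x$ we have $\mathbb P(|x^T(A-\mathbb EA)x|>y)\le2e^{-y^2}$. The unit sphere has a $1/4$-net with at most $9^N$ points, and the norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net [15, Chapter 4]. Taking $y^2=N\log9+t^2\le2.4N$ gives
$$\|Z\|^2\le10/N, \tag{11}$$
except with probability at most $2e^{-t^2}$.

Second, the columns of $U$ have norm at most $N^{-1/2}$, so one edge changes $UZU$ by at most $2/N^2$ in Hilbert–Schmidt norm. By independence, $\mathbb E\|UZU\|_{\rm HS}^2\le\frac{N^2}2\cdot\frac14\cdot\frac4{N^4}\le N^{-2}$. Hence
$$\|UZU\|_{\rm HS}\le(1+t)/N, \tag{12}$$
except with probability at most $e^{-t^2}$.

Third, let $\Phi$ be the sum of the first two terms on the right of (10). One edge changes $\Phi$ by at most $(2\tau^2+6\tau^3)/N^2$, and $\mathbb E\Phi=\tau^2\|W_N\|_{L^1}+\tau^3\operatorname{tr}U^3$. Using (1), we get
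$$\big|\Phi-\tau^2\|W\|_{L^1}-\tau^3\operatorname{tr}T_W^3\big|\le(\tau^2+3\tau^3)(\kappa+t)/N, \tag{13}$$
except with probability at most $2e^{-t^2}$.

Thus (11)–(13) hold together with probability at least $1-\nu$. On this event, join $T_W$ to $U$, and then $U$ to $A/N$, by straight segments $V_s$. Their kernels take values in $[0,1]$, so $\|V_s\|_{\rm HS}\le1$.

On the first segment, the kernel of $V_s\dot V_sV_s$ is bounded by $\kappa/N$. On the second,
$$V_s\dot V_sV_s=UZU+s(UZ^2+Z^2V_s),$$
which has Hilbert–Schmidt norm at most $(1+t+20s)/N$. The two integrals in Lemma 2 therefore sum to at most $\psi$.

Lemma 2(a) gives $\lambda_1(V_s)\le\lambda_+$ on both segments, which proves stability. Lemma 2(b), applied to $\tau V_s$, gives
$$|\operatorname{tr}h(\tau A/N)-\operatorname{tr}h(\tau T_W)|\le\frac{4\tau^4\psi}{(1-\tau\lambda_+)^2}.$$
Combining this with (10) and (13) completes the proof. ∎

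**Remark 1 (Asymptotics).** If $\epsilon\ge6\tau^3\psi$, then $1-\tau\lambda_+\ge(1-\tau^3\lambda_+^3)/3\ge\epsilon/6$. For bounded $\tau$ and $\kappa$, the error is then
$$O\big(J_0\sqrt{\log(5/\nu)}\,N^{-2}\epsilon^{-2}\big).$$
The condition on $N$ and $\nu$ in Theorem 1 is implied by the size conditions in [1].

For a graphon of finite rank, the approximation proposed in [1] is
$$J_{W,N}=J_0\Big[1+\frac1N\sum_i\frac{\tau\lambda_i(T_W)}{1-\tau\lambda_i(T_W)}\Big].$$

**Corollary 1.** *Let $\rho=1$. Fix a piecewise Lipschitz graphon of finite rank and a value of $\tau$ with $\epsilon>0$. Almost surely, as $N\to\infty$,*
$$\frac{J_G-J_{W,N}}{J_0}=\frac{b_W}N+O\Big(\frac{\sqrt{\log N}}{N^2}\Big),\qquad b_W=\tau^2\!\int_{[0,1]^2}\!W(1-W)-\tau\sum_i\lambda_i(T_W).$$

*Proof.* We have $x/(1-x)=x+x^2+g(x)$ and $\sum_i\lambda_i(T_W)^2=\int W^2$. Hence $J^*_{W,N}-J_{W,N}=J_0b_W/N$. Apply Theorem 1 with $\nu=N^{-2}$ and the Borel–Cantelli lemma. ∎

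### C. The Noise Index of Sparser Networks

When $d$ is much smaller than $N$, trees affect both the value of the index and the position of its pole. For $\hat\epsilon>0$, define
$$\hat J_{W,N,d}=J_0\Big[1+\sum_{k=2}^\ell m_k+\frac1N\operatorname{tr}g(\hat Q)\Big],\qquad r=\frac1{\sqrt{Nd}}\Big(\frac1d+\frac1{N\hat\epsilon^2}\Big).$$
Neither quantity depends on the sampled graph. If $d\ge N^c$ for a fixed $c>0$, the number of tree terms is bounded.

**Theorem 2 (Logarithmic to linear degrees).** *Fix $\nu\in(0,1)$, $\bar\tau$ and $\kappa$. There are $C$ and $N_0$ with the following property. Let $W$ be a graphon of any rank, assume (H), and suppose that $\hat\epsilon\ge C/\sqrt{Nd}$. Then, with probability at least $1-\nu$, the epidemic is stable and*
$$|J_G-\hat J_{W,N,d}|\le CJ_0\,r .$$

*Proof.* We work on the event of Lemma 4, where Proposition 1(b) applies. Use (8), (9) and $(I-Q)^{-1}=I+Q+Q^2+g(Q)$ to write
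$$N\Big(\frac{J_G}{J_0}-1\Big)=\operatorname{tr}(S-I)+\operatorname{tr}S^2P+\operatorname{tr}S^2PSP+\operatorname{tr}\big[(S-I)g(Q)\big]+\operatorname{tr}g(Q).$$

In operator norm, $S=I+E+O(1/d)$ and $S^2=I+2E+O(1/d)$. Also $|\operatorname{tr}XPX'P|\le\tau^2\|X\|\|X'\|$ for bounded $X,X'$. Therefore
$$\operatorname{tr}S^2PSP=\operatorname{tr}P^2+3\operatorname{tr}EP^2+O(1/d).$$
By (6) and (7), the first three terms sum to $N\sum_{k=2}^\ell m_k+O(N\omega/d)$.

The fourth term is the trace of the product of $Q(S-I)Q$ and $Q(I-Q)^{-1}$. The first factor equals $S^{1/2}P(S^2-S)PS^{1/2}$, and $S^2-S=E+O(1/d)$. By (5), its Hilbert–Schmidt norm is $O(1/d)$. The second factor has Hilbert–Schmidt norm $O(1/\hat\epsilon)$.

The last term is $\operatorname{tr}g(\hat Q)+O(\omega/\hat\epsilon^2)$. Altogether,
$$\frac N{J_0}\,|J_G-\hat J_{W,N,d}|\le C\Big(\frac{N\omega}d+\frac1{d\hat\epsilon}+\frac\omega{\hat\epsilon^2}\Big).$$
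The middle term is the geometric mean of the other two, and their sum is $Nr$. ∎

### D. Optimality

A lower bound needs some assumption on $W$, since a $\{0,1\}$-valued graphon with $\rho=1$ produces a deterministic graph.

**Theorem 3 (Lower bounds).** *Fix $\bar\tau\ge1$ and a piecewise Lipschitz graphon with $\|W\|_{L^1}>0$ and $\sup W<1$. There is $C=C(W,\bar\tau)$ such that the following hold for every $z\ge1$, all $N\ge N_0(W,\bar\tau,z)$, all $d\in[\log N,N]$ and all $\tau\in[1/\bar\tau,\bar\tau]$.*

*(a) If $\hat\epsilon\le z/\sqrt{Nd}$, then $\mathbb P(J_G=\infty)\ge e^{-Cz^2}$.*

*(b) If $\hat\epsilon>0$, then $\mathbb P(|J_G-y|\ge zJ_0r)\ge e^{-Cz^2}$ for every real number $y$.*

*Proof.* We compare $W$ with $W'=(1\pm q)W$, where $q=u\omega$ and $u\ge1$ does not depend on $N$. The parameters $N,d,\tau$ stay the same, and primes denote objects built from $W'$. For large $N$ we have $q\le1/2$, and $W'$ is a graphon satisfying (1) with $2\kappa$. Let $C_1\ge1$ be a constant valid in Proposition 1 and Theorem 2 for $\nu=1/2$ and $2\kappa$.

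*Change of measure.* Write $p_{ij}=\rho w_{ij}$. The likelihood ratio satisfies
$$\mathbb E\Big(\frac{d\mathbb P'}{d\mathbb P}\Big)^2=\prod_{i<j}\Big(1+\frac{q^2p_{ij}}{1-p_{ij}}\Big)\le\exp\Big(\frac{u^2}{2(1-\sup W)}\Big).$$
By the Cauchy–Schwarz inequality, for any event $\mathcal E$,
$$\mathbb P'(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(\mathcal E)\ge e^{-Cu^2}. \tag{14}$$

*Monotonicity.* For $k\ge2$, expand $\operatorname{tr}\hat Q^k=\tau^k\operatorname{tr}(T_W\hat S)^k$ using (2). It is a combination of integrals of products of at least $k$ values of $W$, with nonnegative coefficients that do not depend on $W$. So, for any graphon $W$ under consideration and $0<c\le1$,
$$0\le\operatorname{tr}\hat Q_{cW}^k\le c^k\operatorname{tr}\hat Q_W^k . \tag{15}$$
Nonnegativity of the odd traces forces $\lambda_1(\hat Q)=\|\hat Q\|=\lim_k(\operatorname{tr}\hat Q^{2k})^{1/(2k)}$. Hence $\lambda_1(\hat Q_{cW})\le c\,\lambda_1(\hat Q_W)$.

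(a) Take $W'=(1+q)W$ with $u=2z+C_1$. Then
$$\lambda_1(\hat Q')\ge(1+q)(1-z\omega)\ge1+C_1\omega .$$
Proposition 1(a) gives $\mathbb P'(J_G=\infty)\ge1/2$, and (14) gives the claim.

(b) Let $u=C_2z$, where $C_2\ge C_1$ will be chosen below. If $\hat\epsilon\le u\omega$, use (a) with $u$ in place of $z$. Otherwise $q<\hat\epsilon$, and we take $W'=(1-q)W$. Then $\hat\epsilon'\ge\hat\epsilon\ge C_1\omega$ and $r'\le r$, so Theorem 2 applies to both graphons.

Let $\hat J,\hat J'$ be the two approximations. Put $\mu=1-\hat\epsilon$ and $\chi(x)=x^4/(1-x^2)$. We have $\operatorname{tr}g(\hat Q)=\sum_{k\ge3}\operatorname{tr}\hat Q^k$. In passing from $W$ to $W'$, no term of this series and no $m_k$ increases. Keep only $m_2$ and the even traces, and use (15) together with $\operatorname{tr}\hat Q^k\ge\mu^k$ for even $k$. This gives
$$\frac{\hat J-\hat J'}{J_0}\ge\frac{q\tau^2\|W\|_{L^1}}d+\frac{\chi(\mu)-\chi((1-q)\mu)}N .$$

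If $\hat\epsilon\le1/2$, the interval $[(1-q)\mu,\mu]$ has length at least $q/2$. On it, $x\ge1/4$ and $1-x\le2\hat\epsilon$. Since $\chi'(x)\ge x^5/(2(1-x)^2)$, the second term is at least a constant times $q/(N\hat\epsilon^2)$. If $\hat\epsilon>1/2$, then $1/(N\hat\epsilon^2)\le4/d$ and the first term suffices. In both cases $\hat J-\hat J'\ge c_1uJ_0r$, with $c_1=c_1(W,\bar\tau)>0$.

Choose $C_2$ so that $c_1C_2\ge2C_1+2$. The intervals of radius $C_1J_0r$ around $\hat J$ and $\hat J'$ are then at distance at least $2zJ_0r$. By Theorem 2 and (14), each contains $J_G$ with $\mathbb P$-probability at least $e^{-Cz^2}$. Every real $y$ is at distance at least $zJ_0r$ from one of them. ∎

**Remark 2.** When $d=N$, the rate $r$ has order $(N\hat\epsilon)^{-2}$, and $|\hat\epsilon-\epsilon|\le C/N$. Under the assumptions of Theorem 3, the bound in Remark 1 therefore has optimal order in $N$ and $\epsilon$. Taking $z$ proportional to $\sqrt{\log(1/\nu)}$ shows that its dependence on $\nu$ is also optimal, for each small fixed $\nu$ and large $N$.

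## IV. Examples

The values in this section come from closed formulas, not from simulations.

*Complete graph.* For $W=1$ and $\rho=1$, the adjacency eigenvalues are $N-1$ and, with multiplicity $N-1$, the value $-1$. With $\tau=1/2$ the errors are:

| $N$ | $\lvert J_G-J_{W,N}\rvert/J_0$ | $\lvert J_G-J^*_{W,N}\rvert/J_0$ |
|---|---|---|
| 10 | $6.10\times10^{-2}$ | $1.10\times10^{-2}$ |
| 100 | $5.12\times10^{-3}$ | $1.23\times10^{-4}$ |
| 1000 | $5.01\times10^{-4}$ | $1.25\times10^{-6}$ |

*The block model of [1].* The eigenvalues reported there sum to $0.64$, and the largest is $0.5275$. A positive margin requires $\tau<1.9$, so $b_W\le\tau(\tau/4-0.64)<0$. By Corollary 1, the relative error of $J_{W,N}$ for this model has order exactly $1/N$. That of $J^*_{W,N}$ is $O(N^{-2})$ in probability.

*Infinite rank.* The Lipschitz graphon $W(x,y)=\min(x,y)$ has eigenvalues $((k-\frac12)\pi)^{-2}$, $k\ge1$, and $\|W\|_{L^1}=1/3$. For $\tau<\pi^2/4$,
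$$\frac{J^*_{W,N}}{J_0}=1+\frac1N\Big(\frac{\sqrt\tau}2\tan\sqrt\tau-\frac\tau2+\frac{\tau^2}6\Big).$$

*Moderately sparse networks.* Fix a piecewise Lipschitz $W$ and a value of $\tau$ with $\epsilon>0$, and let $d\ge N^{1/3}$. Run the second path in Proposition 1 from $I$ to $\hat S$, with $\tau T_W$ in place of $P$. This gives $\operatorname{tr}g(\hat Q)=\operatorname{tr}g(\tau T_W)+O(1/d)$. Also $m_4=2\tau^4\|d_W\|_{L^2}^2/d^2+O(d^{-3})$, and $\sum_{k=6}^\ell m_k=O(d^{-3})$ by (4). Theorem 2 becomes
$$\frac{J_G}{J_0}=1+\frac{\tau^2\|W\|_{L^1}}d+\frac{2\tau^4\|d_W\|_{L^2}^2}{d^2}+\frac{\operatorname{tr}g(\tau T_W)}N+O_{\mathbb P}\big(N^{-1/2}d^{-3/2}\big).$$

## V. Conclusion

For nonzero piecewise Lipschitz graphons bounded away from one, we have determined, up to constants, how accurately the graphon predicts the noise index. The result covers every rank, all degrees from $\log N$ to $N$, and margins down to the scale at which stability itself becomes random.

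Several questions remain. The constants in Theorem 2 are not explicit, and its dependence on $\nu$ has not been optimized. Our analysis does not cover random latent variables, degrees below $\log N$, or the nonlinear noisy dynamics.
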